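# The Matrix–Vector Cost of Solving TAP Equations with Invariant Random Matrices: A Sharp Bound at a Critical Spectral Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many matrix–vector products an algorithm needs to approximate the replica symmetric TAP solution of an Ising model with invariant couplings. The thermodynamic limit is taken first, and the algorithm is otherwise unrestricted. We treat Jacobi-type spectral densities that vanish with exponent 3/2 at the upper edge. Let $\eta$ measure the distance to the AT line, and $\Delta$ the distance from the TAP spectral parameter to the edge. As $\Delta\to0$ with $\eta=o(\sqrt\Delta)$, the optimal number of products per $e$-fold reduction of the squared error is $(c+o(1))\log^2(1/\Delta)/\eta$, with explicit $c$. A scale-free memory kernel attains it. We also show that, above the AT line and for any compactly supported limiting spectrum with infinite support, $T$ rounds of parallel products can be matched by $T\log_2 2T$ products in total. Our ensembles show that the order $T\log T$ cannot be improved.

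## 1. Introduction

The TAP equations [2, 3] describe the magnetizations of Ising models with dense random couplings. For large systems, the cost of solving them is dominated by multiplications with the coupling matrix. Bolthausen [4] found a convergent iteration for the SK model. Opper, Çakmak and Winther [1] extended the idea to invariant ensembles. They considered dynamics with one product per step and arbitrary memory, chose memory terms that make the field Gaussian, and pointed out that other choices are possible. Rigorous versions of their analysis appear in [5, 6]. This leaves the question of how fast the best choice can be.

Çakmak and Opper [7] gave a memory-free iteration with an explicit rate throughout the de Almeida–Thouless (AT) stable region, but each of its steps applies a resolvent of the coupling matrix. In linear estimation, convolutional and memory AMP [8, 9] avoid the resolvent. Optimality of message passing among iterative methods is known for estimation problems with independent entries [10, 11]. It is also known for invariant noise when a matrix function counts as one step [12].

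For unrestricted algorithms, the block Krylov reduction [13] and its refinements [14, 15] give lower bounds through the degree of the polynomials that an algorithm can form. Degree measures rounds of products rather than their total number. The Wishart argument of [16] does count products, but uses a dimension comparable to their number.

In this paper we determine the optimal convergence rate per product, including its leading constant, for a family of ensembles with edge exponent 3/2, near a point where the AT line meets the spectral edge (Theorem 1). The lower bound holds for every algorithm. It exceeds the cost in rounds by an unbounded factor, so counting degrees cannot prove it. These ensembles are the worst case in a precise sense: converting $T$ rounds into single products costs a factor of order $\log T$ for them, and never more for any spectrum of infinite support (Theorem 2).

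The main step is to find the prefix-sum matrix inside the history of an arbitrary TAP solver, and to bound its trace norm by the number of products. The use of this trace norm is borrowed from private continual counting [17, 18]. Our dyadic schedule resembles the binary mechanism of that field [19]. The determinant identity in Appendix B is classical in the theory of matrix inner functions [20].

Section 2 states the model and the results, and Section 3 replaces algorithms by deterministic objects. Section 4 gives the optimal construction and Section 5 the lower bound. Section 6 compares rounds with products, and Section 7 concludes. The longer derivations are in the appendices.

## 2. Invariant Ensembles and the Cost of Solving TAP Equations

### 2.1 The TAP solution

Let $J=O^{\top}\Lambda O$, where $O$ is an $N\times N$ Haar orthogonal matrix and $\Lambda$ is deterministic and diagonal with entries in $[-2,2]$. The empirical spectrum converges to a law $\mu$ whose support is infinite and has largest point 2. The couplings are $\beta J$ and the external field is a constant $h\ne0$. As in [7, 21], we keep the diagonal of $J$. On $\mathbb R^N$ we use the inner product $\langle u,v\rangle=u^\top v/N$ and its norm. Put
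$$G(z)=\int\frac{d\mu(\lambda)}{z-\lambda},\qquad V(z)=\int\frac{d\mu(\lambda)}{(z-\lambda)^2}-G(z)^2,\qquad R(x)=G^{-1}(x)-\frac1x .$$

With $\chi=1-q$, the TAP equations are
$$m=\tanh\big(h+\beta Jm-\beta R(\beta\chi)m\big).\tag{1}$$
Write $R'=R'(\beta\chi)$ and $\sigma^2=q\beta^2R'$. Let $X\sim\mathcal N(0,\sigma^2)$ and $\alpha=\mathbb E\cosh^{-4}(h+X)$. We call $(\beta,h,q)$ a *stable point* if $\beta\chi=G(z)$ for some $z=2+\Delta>2$ and
$$q=\mathbb E\tanh^2(h+X),\qquad \eta:=\frac{1-\alpha\beta^2R'}{1-\chi^2\beta^2R'}>0 .$$
The last inequality is the AT condition. Following [7], define
$$F(x)=\frac{\tanh(h+x)}\chi-x,\qquad \Gamma(\lambda)=\frac1{G(z)(z-\lambda)}-1,$$
$$e_0=\int\Gamma^2d\mu=\frac{V(z)}{G(z)^2},\qquad\delta_0=\mathbb EF(X)^2=\frac q{\chi^2}-\sigma^2,\qquad\kappa=\mathbb EF'(X)^2=\frac\alpha{\chi^2}-1 .$$
Since $\chi^2\beta^2R'=e_0/(1+e_0)$, we have
$$\int\Gamma\,d\mu=0,\qquad \mathbb EF'(X)=0,\qquad e_0\delta_0=\sigma^2,\qquad e_0\kappa=1-\eta .\tag{2}$$

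Equation (1) is equivalent to $m=\tanh(h+x)$ with $x=\Gamma(J)F(x)$. The iteration of [7] is
$$x^{(j+1)}=\Gamma(J)F(x^{(j)}),\qquad x^{(0)}\sim\mathcal N(0,\sigma^2I)\ \text{ independent of }J.\tag{3}$$
In probability, $\lim_N\|x^{(i)}-x^{(j)}\|^2\le2\sigma^2(1-\eta)^{\min(i,j)}$; we rederive this in Appendix A. The *TAP solution* $m^*$ is any sequence of random vectors in $[-1,1]^N$ with
$$\lim_{j\to\infty}\limsup_{N\to\infty}\mathbb E\|m^*-\tanh(h+x^{(j)})\|^2=0 .$$
Letting $j$ grow slowly with $N$ gives such a sequence, and it solves (1) up to a vanishing residual. At small $\beta$ the Gibbs magnetization is such a sequence [21]; we do not use this fact.

### 2.2 Algorithms and main results

An algorithm of *width* $B$ chooses $B$ query vectors in each round and receives their products with $J$. The queries and the final output $\hat m$ are arbitrary measurable functions of the earlier answers and of an independent seed. All model parameters are known. The width and the number of rounds do not depend on $N$. The *error* of the algorithm is $\limsup_N\mathbb E\|\hat m-m^*\|^2$.

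Let $\mathcal E(T)$ be the infimum of the error over $T$ rounds of width one, that is, over $T$ products. This covers all dynamics of the form studied in [1]. Let $\mathcal E^{\parallel}(T)$ be the infimum over $T$ rounds of any width. The *relaxation times* $\mathcal T^-$ and $\mathcal T^+$ are the lower and upper limits of $T/\log(1/\mathcal E(T))$ as $T\to\infty$.

We say that $\mu$ has a *critical edge* if, on $[-2,2]$,
$$d\mu(\lambda)=(2-\lambda)^{3/2}(2+\lambda)^p\varrho(\lambda)\,d\lambda,\qquad p\ge-\tfrac12,\quad\varrho\text{ continuous and positive}.$$
In that case put $A=4^p\varrho(2)$. In terms of the arcsine law $d\omega=d\lambda/(\pi\sqrt{4-\lambda^2})$,
$$d\mu=(2-\lambda)^2w\,d\omega,\qquad w\text{ continuous},\qquad w(2)=2\pi A .\tag{4}$$
Both $G(2)$ and $V(2)$ are finite. Appendix D shows that stable points exist for every small $\Delta$ and every $\eta\in(0,\frac12]$.

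**Theorem 1.** *Suppose that $\mu$ has a critical edge, and set*
$$\mathcal T_*=\frac{A}{4\pi V(2)}\,\frac{\log^2(1/\Delta)}{\eta}.$$
*Along any sequence of stable points with $\Delta\to0$ and $\eta/\sqrt\Delta\to0$, both $\mathcal T^-/\mathcal T_*$ and $\mathcal T^+/\mathcal T_*$ tend to 1.*

**Theorem 2.**

*(i) For every $\mu$ as in Section 2.1, every stable point and every $T\geq1$, we have $\mathcal E(\lfloor T\log_22T\rfloor)\le\mathcal E^\parallel(T)$.*

*(ii) If $\mu$ has a critical edge, there is $c>0$ such that for every large $T$ some stable point satisfies $\mathcal E(\lfloor cT\log T\rfloor)>\mathcal E^\parallel(T)$.*

Below, $c$ and $C$ denote positive constants that depend only on $\mu$.

### 2.3 Example

For $d\mu=(4-\lambda^2)^{3/2}d\lambda/6\pi$, Beta integrals give $A=4/(3\pi)$, $G(2)=2/3$ and $V(2)=5/9$. Hence
$$\mathcal T_*=\frac3{5\pi^2}\,\frac{\log^2(1/\Delta)}\eta .$$

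## 3. The Effective Description of an Algorithm

For $0\le\varepsilon\le\sigma^2$, let $F_\varepsilon$ be the convolution of $F$ with $\mathcal N(0,\varepsilon)$. With $Y\sim\mathcal N(0,\sigma^2-\varepsilon)$, put
$$\Phi(\varepsilon)=\delta_0-\mathbb EF_\varepsilon(Y)^2,\qquad\Psi(\varepsilon)=\chi^2\big(\varepsilon+\Phi(\varepsilon)\big).$$
These are the least mean square errors for predicting $F(X)$ and $\tanh(h+X)$ when an independent Gaussian part of $X$, of variance $\varepsilon$, is unknown.

If $\hat F_k$ are the Hermite coefficients of $F(\sigma\,\cdot)$, then $\Phi(\varepsilon)=\sum_k\hat F_k^2\,(1-(1-\varepsilon/\sigma^2)^k)$. So $\Phi$ is strictly increasing. Since $|F''|\le1/\chi$, the same expansion gives
$$\kappa\varepsilon-\frac{\varepsilon^2}{2\chi^2}\le\Phi(\varepsilon)\le\kappa\varepsilon,\qquad\chi^2\varepsilon\le\Psi(\varepsilon)\le\varepsilon.\tag{5}$$

Call a space of vector-valued polynomials *shift invariant* if it is closed under $\mathsf Sk(\lambda)=(k(\lambda)-k(0))/\lambda$. Norms of functions of $\lambda$ are taken in $L^2(\mu)$ unless another measure is indicated.

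**Proposition 1.** *For every algorithm with $T$ rounds and width $B$ there exist:*

- *a vector $a=(a_1,\dots,a_{T+2})\in(\mathbb R^B)^{T+1}\times\mathbb R$ with $|a|^2=\delta_0$;*
- *shift invariant spaces $\mathcal K_0\subset\dots\subset\mathcal K_T$ of polynomials with values in $(\mathbb R^B)^{T+1}\times\mathbb R$.*

*Here $\mathcal K_0$ consists of all constants and $\dim\mathcal K_t=\dim\mathcal K_0+Bt$. Block $s$ of any element of $\mathcal K_t$ has degree at most $(t-s+1)_+$. The numbers*
$$\delta_t=\sum_{s>t}|a_s|^2,\qquad\varepsilon_t=\operatorname{dist}^2(\Gamma a,\mathcal K_t)$$
*satisfy $\delta_{t+1}\ge\Phi(\varepsilon_t)$ for $0\le t\le T$. The error of the algorithm is at least $\Psi(\varepsilon_T)$.*

For the converse direction, take polynomials $\pi_{t,s}$, $1\le s\le t$, with $\int\pi_{t,s}\,d\mu=0$. In $L^2(\mu)\otimes L^2[0,\delta_0)$ let $X_*=\Gamma\otimes1$. Starting from $\varepsilon_0=\sigma^2$, define
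$$\delta_t=\Phi(\varepsilon_{t-1}),\qquad X_t=\sum_{s\le t}\pi_{t,s}\otimes1_{[\delta_s,\delta_0)},\qquad\varepsilon_t=\min_{c_{t,\cdot}}\Big\|X_*-\sum_{s\le t}c_{t,s}X_s\Big\|^2 .\tag{6}$$
Both $\varepsilon_t$ and $\delta_t$ are nonincreasing. With minimizing coefficients $c_{t,s}$ and $y(0)=0$, run
$$f(t)=F_{\varepsilon_{t-1}}(y(t-1)),\qquad x(t)=\sum_{s\le t}\pi_{t,s}(J)f(s),\qquad y(t)=\sum_{s\le t}c_{t,s}x(s).\tag{7}$$
The regression on all past fields follows [9, 22].

**Proposition 2.** *The output $\chi\,(f(T+1)+y(T))$ has error $\Psi(\varepsilon_T)$.*

Both propositions are derived in Appendix A.

## 4. The Scale-Free Memory Construction

### 4.1 The rate of a time-invariant kernel

Take $\pi_{t,s}=\pi_{t-s+1}$. Put $e_k=\|\Gamma-\pi_1-\dots-\pi_k\|^2$ and $E(r)=\sum_{k\ge0}e_kr^k$.

**Lemma 1.** *If $r>1$ and $\theta:=\eta-\kappa(r-1)E(r)>0$, then $\varepsilon_T\le\delta_0E(r)\,r^{-T}/\theta$ for all $T$.*

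*Proof.* By (6),
$$\varepsilon_t\le\|X_*-X_t\|^2=e_0\delta_t+\sum_{s=1}^te_{t-s+1}(\delta_{s-1}-\delta_s).$$
Let $\Sigma=\sum_{t=0}^Tr^t\varepsilon_t$. Multiply the inequality by $r^t$, sum by parts, and use $\delta_{t+1}\le\kappa\varepsilon_t$. This gives
$$\Sigma\le e_0(\delta_0+r\kappa\Sigma)+(E(r)-e_0)\big(\delta_0+(r-1)\kappa\Sigma\big)=\delta_0E(r)+(1-\theta)\Sigma .\qquad\square$$

### 4.2 The kernel

Assume that $\mu$ has a critical edge and that $\Delta$ is small. For $\tau_0\in(0,1/e)$ put $\ell=\log(1/\tau_0)$ and $b=\ell^{-1/4}$. With $s=(1-\zeta)/(1+\zeta)$, define
$$H(\zeta)=b+\frac{1-b}\ell\int_{\tau_0}^1\frac{1+\tau s}{\tau+s}\,\frac{d\tau}\tau,\qquad Z(\zeta)=2\,\frac{H^2+1}{H^2-1}.\tag{8}$$
Thus $H$ gives equal weight to each octave of memory times between 1 and $1/\tau_0$. Choose $\tau_0$ so that $H(1)=1/\nu$, where $\nu^2=(z-2)/(z+2)$. Then
$$Z(1)=z,\qquad \ell\tau_0\sim\nu\sim\tfrac12\sqrt\Delta,\qquad\ell\sim\tfrac12\log(1/\Delta).$$

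Since $H(0)=1$ and $H'(0)>0$, we can expand
$$\zeta Z(\zeta)=\sum_{k\ge0}z_k\zeta^k,\quad z_0\ne0,\qquad\qquad\frac1{\zeta(Z(\zeta)-\lambda)}=\sum_{k\ge0}P_k(\lambda)\zeta^k .$$
The $P_k$ are polynomials. We set $\bar P_k=\int P_k\,d\mu$ and $\pi_k=(P_k-\bar P_k)/G(z)$.

### 4.3 Summary

With this kernel, the field $x(t)$ in (7) costs one product per step. Starting from $v(0)=0$, compute
$$u(t)=v(t-1)+\frac{f(t)}{z_0},\qquad v(t)=\frac1{z_0}\Big(Ju(t)-\sum_{k=1}^tz_ku(t+1-k)\Big),$$
$$x(t)=\frac1{G(z)}\Big(v(t)-\sum_{k=1}^t\bar P_kf(t+1-k)\Big).$$
Indeed, the first line says that $\sum_{k=0}^{t-1}z_ku(t-k)=f(t)+Ju(t-1)$, with $u(0)=0$. Hence $u(t)=\sum_{k=0}^{t-1}P_k(J)f(t-k)$.

Appendix C shows that in the regime of Theorem 1, for $1\le r\le1+1/\mathcal T_*$,
$$\kappa E(r)\le(1+o(1))\,\eta\mathcal T_* .\tag{9}$$
For any fixed $\xi\in(0,1)$, Lemma 1 therefore eventually applies with $r=1+(1-\xi)/\mathcal T_*$. By Proposition 2 and (5), $\mathcal T^+\le1/\log r$. This proves the upper bound in Theorem 1.

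## 5. The Lower Bound on the Relaxation Time

In this section $\mu$ has a critical edge, $\xi>0$ is a small constant, and $\Delta$ is small in terms of $\xi$. Constants $C_\xi$ may depend on $\xi$.

### 5.1 A trace bound

The following lemma, proved in Appendix B, involves the dimension of a space but not the degrees of its elements.

**Lemma 2.** *Let $\mathcal Q$ be a shift invariant space of $\mathbb R^L$-valued polynomials that contains the constants and has dimension at most $d$. Let $K(\lambda)=\sum_iq_i(\lambda)q_i(\lambda)^\top$, where the $q_i$ are an orthonormal basis of $\mathcal Q$ in $L^2(\omega)$. Then:*

*(a) $\operatorname{tr}K(\lambda)\le2d$ on $[-2,2]$.*

*(b) There is an orthogonal projection $\Pi$ on $\mathbb R^L$, of corank at most $Cd\sqrt\Delta/\xi$, with $\operatorname{tr}\Pi K(z)\Pi\le(2+C\xi)d$.*

Let $M$ be the $L\times L$ prefix-sum matrix. Its row $M_i$ consists of $i$ ones followed by zeros.

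**Lemma 3.** *Let $\mathcal K$ be a shift invariant space of $\mathbb R^L$-valued polynomials of dimension at most $L+n$. For any $k_1,\dots,k_L\in\mathcal K$, and with $d=n+C_\xi L$,*
$$\sum_{i=1}^L\Big\|\frac{M_i}{z-\lambda}-k_i\Big\|^2\ge(1-C\xi)\,\frac{AL^2}{\pi d}\,\log_+^2\frac L{1+C_\xi d\sqrt\Delta}.\tag{10}$$

*Proof.* We first reduce to the arcsine law. Choose a polynomial $P$, depending only on $\xi$ and $\mu$, with $P^2\le w$ on $[-2,2]$ and $P(2)^2\ge(1-\xi)2\pi A$. One may take a high power of $(2+\lambda)/4$ times a Weierstrass approximation from below to $(4^{p+1/2}\pi\varrho)^{1/2}$. Let
$$\mathcal Q=P(\lambda)(z-\lambda)\mathcal K+\{\mathbb R^L\text{-valued polynomials of degree}\le\deg P\}.$$
This space has dimension at most $d$. It is shift invariant, because $\mathsf S(gk)=g\,\mathsf Sk+(\mathsf Sg)\,k(0)$ for scalar polynomials $g$. It contains $Q_i=P\cdot(M_i-(z-\lambda)k_i)$, and $Q_i(z)=P(z)M_i$. By (4), the left side of (10) is at least
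$$\sum_i\int|Q_i|^2(1-\vartheta)\,d\omega,\qquad\vartheta=1-\frac{(2-\lambda)^2}{(z-\lambda)^2}\in[0,1].$$

Next we remove $\vartheta$. Since $\vartheta\le2\Delta/(z-\lambda)$, we have $\int\vartheta\,d\omega\le\sqrt\Delta$. By Lemma 2(a), the quadratic form $\int|Q|^2\vartheta\,d\omega$ on $\mathcal Q$ has trace at most $2d\sqrt\Delta$. Let $\Pi'$ be its spectral projection onto the eigenvalues at most $\xi$. Then $\Pi'$ has corank at most $2d\sqrt\Delta/\xi$, and the left side of (10) is at least
$$(1-\xi)\Sigma,\qquad\Sigma=\sum_i\|\Pi'Q_i\|^2_\omega .$$

Now consider the matrix with columns $\Pi\,(\Pi'Q_i)(z)$. It factors through $\mathcal Q$, and its two factors have squared Hilbert–Schmidt norms $\Sigma$ and $\operatorname{tr}\Pi K(z)\Pi$. So its trace norm is at most $\sqrt{(2+C\xi)d\,\Sigma}$.

The same matrix differs from $P(z)M^\top$ by a matrix of rank $j\le C_\xi d\sqrt\Delta$. The singular values of $M$ are
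$$\Big(2\sin\frac{(2i-1)\pi}{4L+2}\Big)^{-1}\ge\frac L{\pi i},\qquad i=1,\dots,L.$$
By Weyl's inequalities, the trace norm is at least
$$|P(z)|\sum_{j<i\le L}\frac L{\pi i}\ge|P(z)|\,\frac L\pi\log_+\frac L{j+1}.$$
Comparing the two bounds and using $P(z)\to P(2)$ gives (10). $\square$

### 5.2 Finding the prefix-sum matrix in an algorithm

Assume $\eta\le\sqrt\Delta$, apply Proposition 1 with $B=1$, and write $V=V(z)$. Put $\delta_*=\frac12\min(\delta_0,\xi\eta\kappa^2\chi^2)$.

If $\delta_{t+1}\le\delta_*$, then (5) and the monotonicity of $\Phi$ give $\varepsilon_t\le(1+\xi\eta)\delta_{t+1}/\kappa$. Since $\mathcal K_t$ contains the constants, (2) turns this into
$$\operatorname{dist}^2\Big(\frac a{z-\lambda},\mathcal K_t\Big)=\frac{V\varepsilon_t}{e_0}\le V(1+\eta')\,\delta_{t+1},\qquad\eta'=(1+3\xi)\eta.\tag{11}$$

Fix a level $b_0\in(0,\delta_*]$ with $(1-\xi)b_0\ge\delta_{T+1}$. Let $L=\lceil1/\eta\rceil$ and $b_i=b_0(1-\xi i/L)$ for $0\le i\le L$. Define $t_i$ by $\delta_{t_i+1}\le b_i<\delta_{t_i}$. We claim that
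$$n:=t_L-t_0\ge(1-C\xi)\,\xi\,\mathcal T_* .\tag{12}$$

To see this, map $g\in\mathbb R^{T+2}$ to the step function equal to $g_s/a_s$ on $[\delta_s,\delta_{s-1})$. That interval has length $a_s^2$, so the map is a linear contraction into $L^2[0,\delta_0)$. It sends $a$ to 1. It sends each element of $\mathcal K_t$ to a function that does not depend on $\lambda$ on $[0,\delta_t)$.

Apply the map to a minimizer in (11) at time $t_i$. The total squared residual is at most $V(1+\eta')b_i$. The interval $[0,b_i)$ contributes at least $Vb_i$, because there $1/(z-\lambda)$ is approximated by constants. So $[b_i,b_0)$ contributes at most $V\eta'b_0$.

Now average over each of the cells $[b_j,b_{j-1})$, $1\le j\le L$, which have length $\xi b_0/L$. This gives an $\mathbb R^L$-valued polynomial whose components $j>i$ are constant. Set those components to zero and call the result $k_i$. By Jensen's inequality,
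$$\Big\|\frac{M_i}{z-\lambda}-k_i\Big\|^2\le\frac{V\eta'L}\xi .$$

All the $k_i$ lie in the image of $\mathcal K_{t_L}$ plus the constants, and this space is shift invariant. Its dimension is at most $L+n$, because the image of $\mathcal K_{t_0}$ consists of constants. Lemma 3 therefore yields
$$d=n+C_\xi L\ge(1-C\xi)\,\frac{\xi A}{\pi V\eta}\,\log^2_+\frac L{1+C_\xi d\sqrt\Delta}.$$

If $n>\mathcal T_*$, then (12) holds. Otherwise the argument of the logarithm is at least
$$\big(\eta+C_\xi\sqrt\Delta\log^2(1/\Delta)\big)^{-1}\ge\Delta^{\xi-1/2}.$$
Since $L=o(\mathcal T_*)$ and $V\to V(2)$, (12) follows in this case too.

Apply (12) with $b_0=\delta_*(1-\xi)^j$ for $j=0,1,\dots$, as long as $(1-\xi)b_0\ge\delta_{T+1}$. The corresponding values of $n$ add up to at most $T$, which bounds $\delta_{T+1}$ from below. The error is at least $\Psi(\varepsilon_T)\ge\chi^2e_0\delta_{T+1}$. Hence, for every $T$,
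$$\mathcal E(T)\ge\tfrac12\chi^2e_0\delta_*\exp\big(-(1+C\xi)\,T/\mathcal T_*\big).\tag{13}$$
As $\xi$ is arbitrary, this completes the proof of Theorem 1. $\square$

## 6. Rounds versus Products

Expand $\Gamma=\sum_{k\ge1}\gamma_kp_k$ in the orthonormal polynomials of $\mu$.

*Proof of Theorem 2(i).* For an algorithm of any width, the degree bounds in Proposition 1 give
$$\varepsilon_t\ge\sum_{k\ge1}\gamma_k^2\,\delta_{(t-k+1)_+},\qquad\delta_{t+1}\ge\Phi(\varepsilon_t).\tag{14}$$

For $k\le t$ with $2^j\le k<2^{j+1}$, let $s(t,k)$ be the largest multiple of $2^j$ that does not exceed $t$. Run (7) with
$$x(t)=\sum_{k=1}^t\gamma_kp_k(J)f(s(t,k)).$$
Since $s(t,k)\ge t-k+1$, the quantities (6) satisfy (14) with both inequalities reversed. By induction on $t$, their $\varepsilon_T$ is no larger than that of any algorithm with $T$ rounds.

It remains to count products. If $2^j$ is the largest power of two dividing $s$, then $f(s)$ is multiplied by $J$ at most $2^{j+1}-1=\sum_{2^i\mid s}2^i$ times. The total is at most
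$$\sum_{2^i\le T}2^i\lfloor T/2^i\rfloor\le T\log_22T .\qquad\square$$

*Proof of Theorem 2(ii).* With $\pi_k=\gamma_kp_k$, step $t$ of (7) takes one round, in which $J$ is applied to $J^{t-s}f(s)$ for all $s\le t$.

Write $z=\rho+1/\rho$ with $\rho\ge1+\sqrt\Delta$. The orthonormal polynomial of degree $j\geq1$ for $\omega$ takes the value $(\rho^j+\rho^{-j})/\sqrt2$ at $z$. By (4),
$$e_k\le C\min_{\deg Q\le k+1,\ Q(z)=1}\int Q^2d\omega\le\frac C{\sum_{j=1}^{k+1}\rho^{2j}}\le\frac{C\rho^{-k}}{k+1}.$$
So $E(r)\le C\log(1/\Delta)$ for $r\le1+\sqrt\Delta/2$. For $\eta\le\sqrt\Delta$, Lemma 1 applies with $r=1+c\eta/\log(1/\Delta)$ and $\theta\ge\eta/2$. The relaxation time in rounds is thus $O(\log(1/\Delta)/\eta)$.

Now take the stable points of Appendix D with $\Delta=\eta$. For a large constant $C_1$, choose $\eta$ so that $T=C_1\log^2(1/\eta)/\eta$. Then $\mathcal E^\parallel(T)\le\eta^2$.

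On the other hand, (13) with a fixed small $\xi$ gives $\mathcal E(T')\ge c\eta\,e^{-2T'/\mathcal T_*}$. This exceeds $\eta^2$ for all $T'\le\frac14\mathcal T_*\log(1/\eta)$. Finally, $\frac14\mathcal T_*\log(1/\eta)\ge cT\log T$. $\square$

## 7. Discussion and Outlook

Theorem 1 gives the limit to which the one-product dynamics of [1] can be accelerated in its regime. Other memory terms, adaptive coefficients and non-separable nonlinearities cannot improve on (7)–(8) at leading order.

The role of the exponent 3/2 has a simple informal explanation. Every dyadic range of degrees up to $\Delta^{-1/2}$ then adds a comparable delay to the iteration. With parallel products these delays add up to one logarithm. With a single product per step the ranges must also share that product, which costs a second logarithm.

Our results concern the TAP solution selected by (3), with $N\to\infty$ before $T\to\infty$. We do not claim that this solution equals the Gibbs magnetization at the parameters of Theorem 1. We also leave open the exact rate per product for a general spectrum at a fixed stable point. Proposition 1 offers a finite-dimensional starting point for that question.

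## Appendix A. Derivation of Propositions 1 and 2

### A.1 Conditioning

We use conditioning as in [4, 5], and a polynomial representation of the queries in the spirit of [13, 15]. Consider an algorithm with $T'$ rounds and width $B$. We may assume that its queries are linearly independent, since redundant ones can be replaced.

Build mutually orthogonal orthonormal $B$-frames $W_1,Y_1,W_2,Y_2,\dots$ as follows, with $\mathcal V_t$ the span of those of index at most $t$.

- Before round $t$, choose $W_t$ so that the queries lie in $\mathcal V_{t-1}+\operatorname{span}W_t$.
- After round $t$, choose $Y_t$ uniformly among the frames for which the answers lie in $\mathcal V_t$.

Let $\mathcal F_t$ record the seed, $x^{(0)}$, and all answers and frames up to round $t$.

Given $\mathcal F_t$, the law of $J$ is invariant under conjugation by orthogonal maps that fix $\mathcal V_t$ pointwise. This follows by induction. Given $\mathcal F_{t-1}$, the group fixing $\mathcal V_{t-1}$ and $W_t$ preserves the joint law of $J$, the answers and $Y_t$. So $Y_t$ is a uniform frame in their orthogonal complement. The stabilizer of $Y_t$ fixes the answers, and hence preserves the new conditional law of $J$.

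Two facts follow. First, after adding independent randomness to $\mathcal F_t$, the columns of $Y_t$ are within $o(1)$ of those of an $\mathcal F_t$-measurable standard Gaussian matrix $\hat Y_t$ that is independent of $\mathcal F_{t-1}$. In this appendix $o(1)$ refers to convergence in probability as $N\to\infty$.

Second, for the columns $\mathbf w_i$ of the frames $W_t$ and any continuous $g$,
$$\langle\mathbf w_i,g(J)\mathbf w_j\rangle=1_{i=j}\int g\,d\mu+o(1).\tag{15}$$
Indeed, by invariance the later of the two frames, say $W_t$, may be replaced by a uniform frame in $\mathcal V_{t-1}^\perp$ that is conditionally independent of $J$.

So the map $\iota(k)=\sum_ik_i(J)\mathbf w_i$ is an isometry up to $o(1)$ on any fixed finite-dimensional subspace of $L^2(\mu;\mathbb R^{BT'})$ spanned by continuous functions. Since $\mu$ has infinite support, $\iota$ is injective on polynomials of degree at most $T'$ with probability tending to one.

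On that event, let $\mathcal P_t$ be spanned by the constants on the first $t$ blocks and by the polynomials $\lambda u$, where $\iota(u)$ runs over the queries of the first $t$ rounds. We claim that $\iota\mathcal P_t=\mathcal V_t$. By induction, each new $u$ exists and lies in $\mathcal P_{t-1}$ plus the constants on block $t$. So $\iota\mathcal P_t\subset\mathcal V_t$. The polynomials $\lambda u$ are independent and vanish at 0, so both spaces have dimension $2Bt$.

Since $\mathsf S(\lambda u)=u$, the space $\mathcal P_t$ is shift invariant. Its block $s$ has degree at most $t-s+1$ for $s\le t$, and vanishes for $s>t$.

### A.2 Two rules and the target

Let $\mathcal W$ and $\mathcal Y$ be the spans of all the $W_t$ and of all the $Y_t$. A vector is *near* one of these spaces if its norm is bounded in probability and its distance to the space is $o(1)$.

**(R1)** If $f,f'$ are near $\mathcal W$, then (15) gives $\langle f,g(J)f'\rangle=\langle f,f'\rangle\int g\,d\mu+o(1)$. Hence a vector $\sum_s\pi_s(J)f_s\in\mathcal V_{T'}$, with centred $\pi_s$ and with $f_s$ near $\mathcal W$, is near $\mathcal Y$.

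**(R2)** Let $x,x'$ be near $\mathcal Y+\mathbb Rx^{(0)}$, and let $\phi,\psi$ be Lipschitz. Then $\langle\phi(x),\psi(x')\rangle$ equals, up to $o(1)$, the Gaussian expectation whose covariance is the Gram matrix of $x,x'$. This is the law of large numbers for $x^{(0)}$ and the $\hat Y_t$, which is uniform over bounded coefficients. Suppose also that $\|x\|^2\to v$, that $\phi'$ has mean zero under $\mathcal N(0,v)$, and that $\phi(x)\in\mathcal V_{T'}$. Then Gaussian integration by parts shows that $\phi(x)$ is near $\mathcal W$.

Extend a given algorithm by rounds that run finitely many steps of (3), with $\Gamma$ replaced by a centred polynomial of the same norm that is uniformly close to $\Gamma$. By (R1), (R2) and (2), each $F(x^{(j)})$ is near $\mathcal W$, and each $x^{(j+1)}$ is near $\mathcal Y$ with squared norm tending to $\sigma^2$.

The limiting overlaps $c_{ij}$ satisfy $c_{0j}=0$ for $j>0$, and
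$$\sigma^2-c_{i+1,j+1}=e_0\Phi(\sigma^2-c_{ij})\le(1-\eta)(\sigma^2-c_{ij}).$$
Since $F$ is Lipschitz, the same limits hold for (3) itself. This proves the bound stated after (3).

It also shows that, for any $\xi>0$, a suitable extension contains a vector $x^*$ near $\mathcal Y$ with the following properties:

- $\|x^*\|^2\to\sigma^2$, and $F(x^*)$ is near $\mathcal W$;
- $\|x^*-\Gamma(J)F(x^*)\|\le\xi+o(1)$;
- $\limsup_N\mathbb E\|\tanh(h+x^*)-m^*\|^2\le\xi^2$.

### A.3 Proof of Proposition 1

Let $a$ list the coordinates of $F(x^*)$ in the frames $W_s$. Let $\mathcal K_t$ be $\mathcal P_t$ plus all constants. Then $\iota\mathcal K_t=\mathcal W+\operatorname{span}(Y_1,\dots,Y_t)$, and $\iota(\Gamma a)$ is within $\xi+o(1)$ of $x^*$.

Write $x^*=\sum_s\hat Y_sg_s+o(1)$ and put $\hat\varepsilon_t=\sum_{s>t}|g_s|^2$. It follows that
$$\big|\hat\varepsilon_t^{1/2}-\varepsilon_t^{1/2}\big|\le\xi+o(1).$$
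Replacing the blocks of $a$ beyond $T+1$ by their joint norm changes neither $\varepsilon_t$ nor $\delta_{t+1}$ for $t\le T$.

Let $y=\sum_{s\le t}\hat Y_sg_s$, and let $u$ be an $\mathcal F_t$-measurable vector of norm at most one. For deterministic $g$, the quantity
$$\Big\langle u,\;F\Big(\sum_s\hat Y_sg_s\Big)-F_{\hat\varepsilon_t}(y)\Big\rangle$$
has conditional mean zero and conditional variance $O(1/N)$. It is Lipschitz in $g$, with a constant that is bounded in probability. So it is $o(1)$ uniformly over bounded $g$, and hence also for the actual random $g$.

The frames $W_1,\dots,W_{t+1}$ are $\mathcal F_t$-measurable. Bessel's inequality therefore gives
$$\sum_{s\le t+1}|a_s|^2\le\|F_{\hat\varepsilon_t}(y)\|^2+o(1)=\delta_0-\Phi(\hat\varepsilon_t)+o(1).$$
Apply the same argument to $\tanh(h+\cdot)$, with $u=\hat m$ clipped to $[-1,1]^N$. Expanding the square gives
$$\|\hat m-\tanh(h+x^*)\|^2\ge\Psi(\hat\varepsilon_T)-o(1).$$

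So for each $\xi$ there is a realization of $(a,\mathcal K_0,\dots,\mathcal K_T)$ that satisfies the required numerical relations up to errors vanishing with $\xi$. These data lie in a ball times a product of Grassmannians that depends only on $T$ and $B$. The structural conditions are closed, and $\varepsilon_t,\delta_t$ are continuous there. A limit point as $\xi\to0$ proves the proposition. $\square$

### A.4 Proof of Proposition 2

Extend the algorithm so that every $f(t)$ and $x(t)$ lies in $\mathcal V_{T'}$, and adjoin $x^*$. We show by induction that $f(1),\dots,f(t)$ are near $\mathcal W$ and have the limiting Gram matrix of the functions $1_{[\delta_s,\delta_0)}$. For the constant vector $f(1)$ this follows from (R2).

Given the statement for $t$, (R1) shows that $x(1),\dots,x(t)$ are near $\mathcal Y$, with the limiting Gram matrix of $X_1,\dots,X_t$. Hence $y(0),\dots,y(t)$ have the limiting covariance of a Brownian motion at the times $\sigma^2-\varepsilon_s$. Along that motion, $F_{\varepsilon_s}$ is a martingale whose mean derivative is $\mathbb EF'(X)=0$. So (R2) gives the statement for $t+1$.

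The same induction, using $\|x^*-\Gamma(J)F(x^*)\|\le\xi+o(1)$, gives in turn
$$\langle F(x^*),f(t)\rangle\to\delta_0-\delta_t,\qquad\langle x^*,x(t)\rangle\to\langle X_*,X_t\rangle,\qquad\langle x^*,y(t)\rangle\to\sigma^2-\varepsilon_t ,$$
where $N\to\infty$ and then $\xi\to0$.

The output is $\tanh(h+\cdot)$, smoothed with variance $\varepsilon_T$ and evaluated at $y(T)$. By (R2) and boundedness, its error is $\Psi(\varepsilon_T)$. $\square$

## Appendix B. The Proof of Lemma 2

The space $\mathcal Q$ is closed under
$$q\mapsto\frac{q(\lambda)-q(y)}{\lambda-y}=\sum_{j\ge0}y^j\,\mathsf S^{j+1}q .$$
Averaging $y$ over the semicircle law gives the operator $\mathsf U_k\mapsto\mathsf U_{k-1}$ on the Chebyshev polynomials of the second kind for $[-2,2]$, with $\mathsf U_{-1}=0$. Put $\mathsf C_0=1$ and, for $k\geq1$, $\mathsf C_k=\mathsf U_k-\mathsf U_{k-2}$, so that $\mathsf C_k(\zeta+1/\zeta)=\zeta^k+\zeta^{-k}$. The same operator maps $\mathsf C_k$ to $\mathsf C_{k-1}$ and $\mathsf C_0$ to 0.

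For $q=\sum_k\hat q_k\mathsf C_k$, let $\phi_q(\zeta)=\sum_{k\ge1}\hat q_k\zeta^{k-1}$, normed by its coefficients in $\ell^2$. Then
$$\|q\|_\omega^2=|\hat q_0|^2+2\|\phi_q\|^2,\qquad q(\zeta+1/\zeta)=\hat q_0+\zeta\phi_q(\zeta)+\zeta^{-1}\phi_q(1/\zeta).$$
The $\phi_q$ form a shift invariant space of dimension $n\le d-L$. Let $\phi_i$ be an orthonormal basis of it, and put $\mathsf K(\zeta)=\sum_i\phi_i(\zeta)\phi_i(\zeta)^*$. For real $\zeta+1/\zeta$,
$$K(\zeta+1/\zeta)\preceq I+|\zeta|^2\mathsf K(\zeta)+|\zeta|^{-2}\mathsf K(1/\zeta).\tag{16}$$

In this basis, let $\mathsf N$ be the matrix of the shift, which is nilpotent, and let $\mathsf E$ be evaluation at 0. Then $\mathsf N^*\mathsf N+\mathsf E^*\mathsf E=I$, and evaluation at $\zeta$ is $\mathsf E(I-\zeta\mathsf N)^{-1}$. Sylvester's identity gives
$$\begin{aligned}\det\big(I+(|\zeta|^2-1)\mathsf K(\zeta)\big)&=\det\big((I-\zeta\mathsf N)^*(I-\zeta\mathsf N)+(|\zeta|^2-1)\mathsf E^*\mathsf E\big)\\&=|\det(\bar\zeta-\mathsf N)|^2=|\zeta|^{2n}.\end{aligned}$$

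Letting $|\zeta|\to1$ shows that $\operatorname{tr}\mathsf K=n$ on the unit circle. With (16), this proves (a). By subharmonicity we also have $\operatorname{tr}\mathsf K\le n$ inside the circle.

For (b), write $z=\rho+1/\rho$ with $\rho>1$. Put $\gamma=\rho^2-1$, so that $\gamma\le C\sqrt\Delta\le\xi$. The eigenvalues $k_i$ of $\mathsf K(\rho)$ satisfy $\sum_i\log(1+\gamma k_i)\le n\gamma$. So at most $n\gamma/\log(1+\xi)$ of them exceed $\xi/\gamma$, and the others sum to at most $(1+\xi)n$. Let $\Pi$ project onto the eigenvectors of the latter, and apply (16). $\square$

## Appendix C. Derivation of Equation (9)

The fraction under the integral in (8) equals $(1+c_\tau\zeta)/(1-c_\tau\zeta)$, with $c_\tau=(1-\tau)/(1+\tau)$. So $H$ has nonnegative Taylor coefficients. It is holomorphic, with $\operatorname{Re}H\ge b$, on the disc $|\zeta|<1/c_{\tau_0}$.

Put $\rho_k=(z-\lambda)^{-1}-\sum_{j\le k}P_j$. For $\lambda\in[-2,2]$, the function
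$$\sum_{k\ge-1}\rho_k\zeta^{k+1}=\frac1{1-\zeta}\Big(\frac1{z-\lambda}-\frac1{Z-\lambda}\Big)$$
is holomorphic on the same disc, because $Z$ omits $[-2,2]$ and $Z(1)=z$. Centring reduces norms, so $G(z)^2e_k\le\|\rho_k\|^2$. By (2) and Parseval's identity, $\kappa E(r)\le I(r)/V(z)$ for $r\geq1$, where
$$I(r)=\sum_{k\ge-1}\|\rho_k\|^2r^{k+1}=\oint_{|\zeta|^2=r}\frac{\mathcal M(\zeta)}{|1-\zeta|^2}\,\frac{d\arg\zeta}{2\pi},\qquad\mathcal M=\int\Big|\frac{Z-z}{Z-\lambda}\Big|^2\frac{d\mu}{(z-\lambda)^2}.$$
By (4), $d\mu/(z-\lambda)^2\le w\,d\omega$.

Let $D=1/H$. Then
$$\frac{Z-z}{Z-\lambda}=\frac{(z+2)(D^2-\nu^2)}{2-\lambda+(2+\lambda)D^2},\qquad\int\Big|\frac{Z-z}{Z-\lambda}\Big|^2d\omega=\frac{(z+2)^2}{32}\,\frac{|1-\nu^2H^2|^2(1+|D|^2)}{\operatorname{Re}H}.\tag{17}$$
For the integral, substitute $x^2=(2-\lambda)/(2+\lambda)$ and use
$$\int_0^\infty\frac{1+x^2}{|x^2+D^2|^2}\,dx=\frac{\pi(1+|D|^{-2})}{4\operatorname{Re}D}.$$

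On the unit circle $s=\pm iy$ with $y\geq0$, and $|\nu H|\le1$. There
$$I(1)=\frac1{2\pi}\int_0^\infty\mathcal M\,\frac{dy}{y^2},\qquad\operatorname{Re}H=b+\frac{(1-b)(1+y^2)}\ell\int_{\tau_0}^1\frac{d\tau}{\tau^2+y^2}.$$
In particular, $|D|\le1/\operatorname{Re}H\le\min(C\ell y,1/b)$ for $y\ge\tau_0$. We split the integral into four ranges.

1. For $y\le\tau_0$ we have $\operatorname{Re}H\ge1/(2\nu)$ and $|1-\nu H|\le y/\tau_0$. So $\mathcal M\le C\nu y^2/\tau_0^2$, and the contribution is $O(\ell)$.

2. For $\tau_0\le y\le\ell^2\tau_0$ we have $\mathcal M\le C\ell y$. The contribution is $O(\ell\log\ell)$.

3. For $y\ge\ell^{-2}$ we have $\mathcal M\le Cb^{-2}\min(\ell y,1/b)$. The contribution is $O(\ell^{3/2}\log\ell)$.

4. For $\ell^2\tau_0\le y\le\ell^{-2}$ we have, uniformly, $\operatorname{Re}H\ge(1-o(1))\pi/(2\ell y)$. Also $|D|=O(1/\ell)$ and $|\nu H|\le C\nu/y=O(1/\ell)$. For fixed $\xi$, the part $\lambda\le2-\xi$ of $\mathcal M$ is $O(|D|^4)=o(\ell y)$. So (17) and the continuity of $w$ at 2 give $\mathcal M\le(1+o(1))\,2A\ell y$. The contribution is at most $(1+o(1))A\ell^2/\pi$.

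Thus
$$I(1)\le(1+o(1))\frac{A\ell^2}\pi=(1+o(1))\,V(2)\,\eta\mathcal T_* .$$

It remains to pass to $r>1$. On $|\zeta|^2=1+\tau_0$ we have $|H|\le C/\tau_0$, $\operatorname{Re}H\ge b$ and $|1-\zeta|\ge\tau_0/3$. So (17) gives $I(1+\tau_0)\le\tau_0^{-3}$ for small $\Delta$.

Write $r=(1+\tau_0)^\vartheta$. For $r\le1+1/\mathcal T_*$,
$$\vartheta\ell=O\Big(\frac{\eta}{\ell\tau_0}\Big)=O\Big(\frac\eta{\sqrt\Delta}\Big)\to0 .$$
Hölder's inequality gives $I(r)\le I(1)^{1-\vartheta}e^{3\vartheta\ell}$, which proves (9). $\square$

## Appendix D. Existence of the Stable Points

Let $\mu$ have a critical edge. Then $e_0$ depends continuously on $\Delta\ge0$. Regard $q=\mathbb E\tanh^2(h+X)$, $\chi$, $\delta_0$ and $\kappa$ as functions of $(h,\sigma)$. It suffices to solve
$$\frac q{\chi^2\sigma^2}=1+\frac1{e_0},\qquad e_0\kappa=1-\eta,$$
and then to set $\beta=G(z)/\chi$.

First let $\Delta=0$. The left side of the first equation increases strictly to infinity in $h\ge0$. At $h=0$ it tends to 1 as $\sigma\to0$. So it defines a continuous solution $h(\sigma)>0$ on a maximal interval $(0,\sigma_1)$. Along this curve, $\chi\to1$ and $\kappa\to0$ as $\sigma\to0$. At the other end there are two cases.

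- If $\sigma_1<\infty$, then $h\to0$ as $\sigma\to\sigma_1$. The limiting $F$ is odd and has no linear Hermite term. Hence $e_0\kappa=\sigma^2\kappa/\delta_0\ge3$ in the limit.
- If $\sigma_1=\infty$, note that the density of $h+X$ is at most $1/\sigma$. So $q\to1$, and $\chi\sigma$ tends to a positive constant. A fixed bounded range of $h+X$ then carries half of $\chi=\mathbb E\cosh^{-2}(h+X)$. This gives $\alpha\ge c\chi$, and therefore $\kappa\to\infty$.

In both cases there is a compact interval in $(0,\sigma_1)$ along which $e_0\kappa$ passes from below $\frac12$ to above 1. By continuity this persists for small $\Delta>0$. Hence every $\eta\in(0,\frac12]$ is attained, with $(h,\sigma)$ in a fixed compact subset of $(0,\infty)^2$. At these points $\chi$, $\delta_0$ and $\kappa$ are bounded above and away from zero. $\square$
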